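# Unbounded Computational-Statistical Gaps in Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In non-adaptive group testing, $k=n^{\theta+o(1)}$ infected individuals must be found among $n$ from pooled tests. For two standard random designs and small $\theta$, Coja-Oghlan, Gebhard, Hahn-Klimroth, Wein and Zadik (2022) gave low-degree evidence that efficient inference needs more tests than exhaustive search. The factor is at most $1/\ln 2\approx1.44$. We show that other random designs make this factor arbitrarily large, at every $\theta\in(0,1)$. For each $R$ we construct a noiseless design with $O(k\ln(n/k))$ tests that determines almost all infected individuals, although $R$ independent copies of it do not let polynomials of degree $n^{\Omega(1)}$ achieve even weak recovery. The design repeats one constant-size pooling plan with fresh randomness, and the plan comes from a nearly complete Ruzsa–Szemerédi graph. For every design of this form we find the exact statistical and low-degree recovery thresholds. We also show that a large gap forces a low rate: at $\varrho$ bits per test, the largest gap is $\Omega(\ln\ln(1/\varrho))$ and $O(\ln(1/\varrho))$ as $\varrho\to0$, and it tends to $1/\ln2$ as $\varrho\to1$.

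## 1 Introduction

In non-adaptive group testing, $k$ of $n$ individuals are infected, $m$ pools are fixed in advance, and each pool reports whether it contains an infected individual. We take $k=n^{\theta+o(1)}$ and $m=(c+o(1))k\ln(n/k)$. For the Bernoulli and constant-column designs, exhaustive search finds almost all infected individuals once $c>1/\ln2$, while the known efficient decoders need $c>1/\ln^22$ [AJS19].

Coja-Oghlan, Gebhard, Hahn-Klimroth, Wein and Zadik [CGH+22] gave evidence that this gap is real. They proved low-degree lower bounds for an associated detection problem. Their thresholds exceed $1/\ln2$ for $\theta$ below about $0.079$ (Bernoulli) or $0.38$ (constant-column), and tend to $1/\ln^22$ as $\theta\to0$.

For those two designs the factor $1/\ln2$ cannot be improved, and one might expect a similar bound for every random design. A negative test clears each of its members, and a positive test makes each of them more suspect. So tests seem unable to carry information about a group without giving away a comparable amount about its members.

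To pose the question, we need designs in which additional tests are fresh, since repeating the same pools would stretch any gap artificially. We consider *designs in rounds*. A finite pooling plan is fixed, such as a plate whose rows and columns are pooled, and in every round the individuals are placed on it independently at random. The Bernoulli design is the case of a plan with one test.

*Our main result* (Theorem 3.1) is that the gap of such designs is unbounded. We construct a plan whose informative outcomes almost always come from exactly two infected participants. The outcome then says a great deal about the pair and little about either member.

*Our second set of results* (Theorems 3.2 and 3.3) turns this property into hardness. For every plan and every $\theta$, we determine the statistical and low-degree thresholds for recovery. For small $\theta$ the hardness extends to detection, which is the form of evidence used in [CGH+22].

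*Our third result* (Theorem 3.4) limits how far such examples can go. A gap of $R$ requires a rate exponentially small in $R$. Among plans whose rate approaches one bit per test, the factor $1/\ln2$ is the largest possible.

### 1.1 Relation to Prior Work

**Gaps in group testing.** The closest work is [CGH+22], which builds on the detection problem of [TAS20]. Lovig and Zadik [LZ24] later showed that low-temperature local Markov chains fail on the Bernoulli design up to about $1.47$ times the statistical threshold, for small $\theta$. Spatial coupling removes the gap [CGHL21]. We know of no earlier design with fresh random rounds for which a low-degree gap above $1/\ln2$ has been shown. Large gaps are familiar when tests return *sums* [ERK+19], and our plan can be viewed as making ordinary tests imitate a sum.

**Ingredients from earlier work.** The graphs we use are due to Alon, Moitra and Sudakov [AMS13]. Our efficient decoder is a version of separate decoding [MM80, SC18], and our analysis of exhaustive search follows the information-density method [SC16].

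**Low-degree lower bounds.** We use the estimation framework of Schramm and Wein [SW22], with coordinate degree as in [Hop18]. Existing proofs bound cumulants [SW22, EGV25] or construct dual certificates [SoW25]. We instead use an induction on the degree, driven by the standard switching coupling for configuration models. Our detection bound uses the conditioning technique of [CGH+22, BEH+22].

### Notation

Limits are as $n\to\infty$ with the plan, $\theta$ and $c$ fixed, unless stated otherwise. The symbol $\tilde O$ hides powers of $\ln n$. Entropy $\mathrm H(\cdot)$, mutual information $\mathrm I(\cdot\,;\cdot)$ and divergence $D_{\rm KL}$ are in nats. The binary entropy in bits is $h_2$, with inverse $h_2^{-1}:[0,1]\to[0,1/2]$.

## 2 Getting Started

### 2.1 Designs and Objectives

**Plans.** A *plan* consists of a number $b$ of tests, a finite set $V$ of labels, and for each label $v$ a set $S_v\subseteq[b]$ and a weight $\lambda_v>0$. We assume that some $S_v$ is nonempty and put $r=\sum_v\lambda_v$. A plan does not depend on $n$.

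**The design.** There are $T$ rounds of $b$ tests each, where $m=bT=(c+o(1))k\ln(n/k)$. A *token* is a pair $(t,v)\in[T]\times V$, and a *column* is a finite multiset of tokens. Individual $i$ has a column $X_i$ with independent multiplicities $X_i(t,v)\sim\mathrm{Poi}(\lambda_v/k)$. The columns are independent, and we write $\mu$ for their common law. An individual holding $(t,v)$ joins the tests $S_v$ of round $t$.

The infected set $u$ is a uniform $k$-subset of $[n]$, with indicator vector $\sigma$. Put $\Pi=\sum_{i\in u}X_i$. The set of positive tests in round $t$ is
$$Y_t=\bigcup\{S_v:\Pi(t,v)>0\}.$$
We observe $X=(X_1,\dots,X_n)$ and $\mathbf Y=(Y_1,\dots,Y_T)$. The plan with one test and one label of weight $\ln2$ gives exactly the Bernoulli design of [CGH+22].

**Approximate recovery.** The goal is to output a set that differs from $u$ in $o(k)$ elements, with probability $1-o(1)$.

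**Strong detection.** Let $\mathbb P$ be the law of $(X,\mathbf Y)$. As in [TAS20], let $\mathbb Q$ be the law with the same marginals under which $X$ and $\mathbf Y$ are independent. The goal is to distinguish them with error probability $o(1)$.

### 2.2 The Low-Degree Framework

A function $f(X,\mathbf Y)$ has *degree at most $D$* if it is a sum of bounded functions, each depending on $\mathbf Y$ and on at most $D$ columns. This includes every degree-$D$ polynomial in the entries of the test matrix, even with coefficients that depend arbitrarily on the outcomes. Define
$$\mathrm{Corr}_{\le D}=\sup_{\deg f\le D}\frac{\mathbb E[f\sigma_1]}{\sqrt{\mathbb E[f^2]\,\mathbb E[\sigma_1]}}.$$
By symmetry and Cauchy–Schwarz, every vector $\hat\sigma$ of degree-$D$ functions satisfies
$$\mathbb E\langle\hat\sigma,\sigma\rangle\le\mathrm{Corr}_{\le D}\sqrt{k\,\mathbb E\|\hat\sigma\|^2}.$$
So $\mathrm{Corr}_{\le D}=o(1)$ expresses the failure of degree $D$ at weak recovery.

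Following [CGH+22], $f$ *weakly separates* $\mathbb P$ and $\mathbb Q$ if its two means differ and both of its standard deviations are $O(|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|)$.

Our lower bounds are unconditional statements about these functions. Their extension to all efficient algorithms is conjectural, as in [CGH+22].

## 3 Main Results

### 3.1 The Gap Is Unbounded

**Theorem 3.1.** *For every $R>1$ there are a plan and a constant $c_0>0$ such that the following hold for every $\theta\in(0,1)$.*

- *(a) (Possible) If $c\ge c_0$, then approximate recovery and strong detection are possible.*
- *(b) (Hard) If $c\le Rc_0$, then $\mathrm{Corr}_{\le D}=o(1)$ for some $D=n^{\Omega(1)}$.*
- *(c) (Hard detection) If $c\le Rc_0$ and $\theta$ is sufficiently small, then no function of degree $o(k)$ weakly separates $\mathbb P$ and $\mathbb Q$.*

For the designs of [CGH+22], by contrast, twice any statistically sufficient number of tests is enough for efficient recovery.

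### 3.2 Thresholds of a Given Plan

A single round is described by independent variables $Z_v\sim\mathrm{Poi}(\lambda_v)$ and the outcome $Y=\bigcup\{S_v:Z_v>0\}$. Let $p(y)=\Pr(Y=y)$. A *type* is a pair $\tau=(y,v)$ with $p(y)>0$. Put
$$w_\tau=\mathbb E[Z_v\mathbb 1\{Y=y\}],\qquad w^0_\tau=\lambda_vp(y).$$
Both families sum to $r$. Define
$$H=\mathrm H(Y),\qquad J=\sum_\tau w_\tau\ln\frac{w_\tau}{w^0_\tau},\qquad c_{\rm inf}=\frac bH,\qquad c_{\rm LD}=\frac bJ.$$
Informally, $H$ is what a round reveals about the infected columns jointly, and $J$ is the sum of what it reveals about each one separately.

**Theorem 3.2.** *Fix a plan, $\theta\in(0,1)$ and $c>0$.*

- *(a) Approximate recovery is possible if $c>c_{\rm inf}$ and impossible if $c<c_{\rm inf}$.*
- *(b) (Easy) If $c>c_{\rm LD}$, then a polynomial-time algorithm achieves approximate recovery, and $\mathrm{Corr}_{\le1}=1-o(1)$.*
- *(c) (Hard) If $c<c_{\rm LD}$, then $\mathrm{Corr}_{\le D}=o(1)$ for some $D=n^{\Omega(1)}$.*

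**Theorem 3.3.** *Fix a plan and $c>0$.*

- *(a) If $c>c_{\rm inf}$, then strong detection is possible for every $\theta\in(0,1)$.*
- *(b) If $c<c_{\rm LD}$, there is $\theta_0>0$ such that for $\theta<\theta_0$ no function of degree $o(k)$ weakly separates $\mathbb P$ and $\mathbb Q$.*

The gap of a plan is therefore exactly $H/J$. Retuning the Bernoulli design does not enlarge it. A single test that is positive with probability $p$ has
$$\frac HJ=\frac{p}{\ln(1/(1-p))}+\frac{1-p}{\ln(1/p)}=\int_0^1\big((1-p)^s+p^s\big)\,ds.$$
This is concave and symmetric in $p$, so its maximum is $1/\ln2$, at $p=1/2$.

### 3.3 Gap versus Rate

The *rate* of a plan is $H/(b\ln2)\in(0,1]$, the number of bits learned per test at the statistical threshold. Let $\Gamma(\varrho)$ be the supremum of $H/J$ over all plans of rate at least $\varrho$.

**Theorem 3.4.**

- *(a) As $\varrho\to0$, we have $\Gamma(\varrho)\ge(\frac1{60}-o(1))\ln\ln(1/\varrho)$.*
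- *(b) For all $\varrho\in(0,1]$, we have $\Gamma(\varrho)\le\varrho/h_2^{-1}(\varrho)$. This is $(1+o(1))\log_2(1/\varrho)$ as $\varrho\to0$.*
- *(c) As $\varrho\to1$, we have $\Gamma(\varrho)\to1/\ln2$.*

To deduce Theorem 3.1, take a plan with $H/J>R$, choose $c_0\in(c_{\rm inf},c_{\rm LD}/R)$, and apply Theorems 3.2 and 3.3. We have not determined the order of $\Gamma(\varrho)$ between the bounds (a) and (b).

## 4 Background on Designs in Rounds

### 4.1 A Single Round

The Poisson size-bias identity gives, for any function $g$,
$$\mathbb E[Z_v\,g(Y)]=\lambda_v\,\mathbb E[g(Y\cup S_v)].\tag{4.1}$$
In particular $w_{(y,v)}=\lambda_v\Pr(Y\cup S_v=y)$, so
$$J=\sum_v\lambda_v\,D_{\rm KL}(Y\cup S_v\,\|\,Y).\tag{4.2}$$
Since $p(\emptyset)>0$ and some $S_v$ is nonempty, both $H$ and $J$ are positive.

### 4.2 Many Rounds

Put $\ell=T/k=(c/b+o(1))\ln(n/k)$. The rounds of $\Pi$ are independent copies of $(Z_v)$. Given $\Pi$, its tokens belong to independent, uniformly chosen infected individuals.

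For $u_0\subseteq u$, let $P(\mathbf Y\mid X_{u_0})$ be the probability that the columns of $u_0$, together with $k-|u_0|$ fresh columns, produce the outcomes $\mathbf Y$. Write $P(\mathbf Y)=\prod_tp(Y_t)$, and let $T_y$ be the number of rounds with outcome $y$.

Given $\mathbf Y$, the token $(t,v)$ has type $(Y_t,v)$. The *profile* of a column is the vector $d=(d_\tau)$ counting its tokens of each type. For a small constant $\varepsilon>0$, a column is *typical* if $|d_\tau-\ell w_\tau|\le\varepsilon\ell w_\tau$ for all $\tau$.

Partition the rounds into *blocks* of between $\ln^2n$ and $3\ln^2n$ rounds, and put $\zeta=(\ln n)^{-1/4}$. The instance is *regular* if every block $B$ has $(1\pm\zeta)|B|p(y)$ rounds of each outcome $y$, and $(1\pm\zeta)|B|w_\tau$ tokens of $\Pi$ of each type $\tau$.

**Lemma 4.1.** *The following hold for large $n$.*

- *(a) The instance is regular with probability $1-n^{-\omega(1)}$.*
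- *(b) For some constant $\beta>0$, each infected column is typical with probability at least $1-n^{-\beta}$.*
- *(c) Fix a regular instance. If the integer vector $d$ satisfies $|d_\tau-\ell w_\tau|\le2\varepsilon\ell w_\tau$ for all $\tau$, then*
$$\mu(\text{profile}=d)=\exp\big(-\ell(J+O(\varepsilon))\big),$$
*where the implied constant depends only on the plan.*

*Proof.* (a) Each count is a sum of at least $\ln^2n$ i.i.d. sub-exponential variables, and is zero if its mean is zero. Bernstein's inequality bounds each failure probability by $\exp(-\Omega(\zeta^2\ln^2n))$. Take a union bound.

(b) Given a regular $\Pi$, the entry $d_\tau$ is binomial with mean $(1+o(1))\ell w_\tau$. Apply the Chernoff bound, using $\ell=\Theta(\ln n)$.

(c) Under $\mu$ the entries are independent Poisson variables with means $(1+o(1))\ell w^0_\tau$. By Stirling's formula, the logarithm of the probability is
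$$\sum_\tau\Big(d_\tau-\ell w^0_\tau-d_\tau\ln\frac{d_\tau}{\ell w^0_\tau}\Big)+o(\ell).$$
Now use $\sum_\tau w_\tau=\sum_\tau w_\tau^0$. ∎

## 5 A Plan with a Large Gap: Proof of Theorem 3.4(a)

### 5.1 The Construction

A matching in a graph is *induced* if its vertices span no other edges. We use the following result.

**Theorem 5.1** ([AMS13, Section 2.1: Claim 2.1 and Lemmas 2.2, 2.4 and 2.5]). *Let $C$ be a large integer and let $L\ge2C$ be even. There is a graph on $N=C^L$ vertices that misses at most $2e^{-L/(2C^4)}\binom N2$ edges and whose edges can be partitioned into at most $2\cdot10.5^{2L}N$ induced matchings.*

Let $G$ be a graph on $N$ vertices whose edges are partitioned into induced matchings $M_1,\dots,M_b$, and let $r>0$. Our plan has one label for each vertex and one test for each matching:
$$\lambda_v=r/N,\qquad S_v=\{z\in[b]:v\text{ is not a vertex of }M_z\}.$$
In each round, the infected individuals hold $W\sim\mathrm{Poi}(r)$ independent uniform vertices. Test $z$ is negative exactly when all of these lie on $M_z$. Because the matchings are induced, two facts follow.

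- If $W=2$ and the two vertices form an edge of $M_z$, then $z$ is the only negative test.
- If three of the vertices form a triangle, then all tests are positive.

In a nearly complete graph, rounds with $W\ge3$ thus say almost nothing. Rounds with $W=2$ name a matching, which is worth about $\ln N$ nats but says little about either endpoint if the matching is large. Rounds with $W=1$ may reveal their vertex completely, but they are rarer than pairs by a factor $r/2$.

### 5.2 Bounds on $H$ and $J$

**Proposition 5.2.** *Suppose two independent uniform vertices of $G$ are adjacent with probability $1-\eta\ge2/3$. Then*
$$H\ge\tfrac12r^2e^{-r}(1-\eta)\ln(N/2),$$
$$J\le re^{-r}\ln N+r^2e^{-r}\ln(2b/N)+3r\eta\ln N+r+1.$$

*Proof.* There are at least $N^2/2$ ordered adjacent pairs, and each matching contains at most $N$ of them. Hence $b\ge N/2$. Also, given that $W=2$ and the two vertices are adjacent, every outcome has probability at most $2/N$. This event has probability $\frac12r^2e^{-r}(1-\eta)$, and conditioning does not increase entropy. The bound on $H$ follows.

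For $J$, let $U$ be an additional independent uniform vertex and put $Y^+=Y\cup S_U$. By (4.2),
$$J=r\,\mathrm I(U;Y^+)+r\,D_{\rm KL}(Y^+\|\,Y).$$
The outcomes $Y^+$ and $Y$ arise in the same way from $W+1$ and $W$ uniform vertices. Data processing and Jensen's inequality give
$$D_{\rm KL}(Y^+\|\,Y)\le D_{\rm KL}(W+1\,\|\,W)=\mathbb E\ln\frac{W+1}{r}\le\frac1r.$$
Next, $\mathrm I(U;Y^+)\le\sum_j\Pr(W=j)I_j$, where $I_j=\ln N-\mathrm H(U\mid Y^+,W=j)$. Write $U_1,\dots,U_W$ for the vertices that produce $Y$.

*Case $j=0$.* We use $I_0\le\ln N$.

*Case $j=1$.* Let $E$ be the event that $U$ and $U_1$ are adjacent. On $E$, the outcome names a matching, and then $U$ determines $U_1$. Therefore
$$\mathrm H(U\mid Y^+,E)=\mathrm H(U,U_1\mid E)-\mathrm H(Y^+\mid E)\ge\ln\frac{N^2}{2b}.$$
Since $\Pr(E)=1-\eta$, we get $I_1\le\eta\ln N+\ln(2b/N)$.

*Case $j\ge2$.* Let $E$ be the event that $U,U_1,U_2$ form a triangle, so $\Pr(E)\ge1-3\eta$. On $E$ the outcome is constant, and each value of $U$ has conditional probability at most $1/(N\Pr(E))$. Hence
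$$I_j\le\ln N-\Pr(E)\ln(N\Pr(E))\le3\eta\ln N+1.$$

Summing the three cases proves the bound on $J$. ∎

*Proof of Theorem 3.4(a).* Let $C\to\infty$ through even integers, and take $L=C^5$ and $r=\ln C$. The graph of Theorem 5.1 satisfies
$$\ln N=Lr,\qquad \ln(2b/N)\le5L,\qquad \eta\le2e^{-C/2}+1/N.$$
Proposition 5.2 gives
$$H\ge\big(\tfrac12-o(1)\big)\frac{Lr^3}{C},\qquad J\le(6+o(1))\frac{Lr^2}{C}.$$
Thus $H/J\ge(\frac1{12}-o(1))\ln C$. Since $H\ge1$, the rate is at least $1/b\ge\exp(-C^5(\ln C+5))$.

Given a small $\varrho$, take the largest even $C$ with $C^5(\ln C+5)\le\ln(1/\varrho)$. Then $\ln C=(\frac15-o(1))\ln\ln(1/\varrho)$, which proves the claim. ∎

## 6 Limits on the Gap: Proof of Theorem 3.4(b) and (c)

For a test $a\in[b]$, put
$$p_a(y)=\Pr\big(a\in Y\mid Y\cap[a-1]=y\cap[a-1]\big),\qquad W_a=\sum_{v:\,a\in S_v}Z_v.$$
Expand each divergence in (4.2) by the chain rule, and keep only the terms with $a\in S_v$. Such a term equals $\mathbb E\ln(1/p_a(Y\cup S_v))$. Now apply (4.1). With $a$ uniform in $[b]$ and $p_a=p_a(Y)$, this gives the first of the relations
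$$\frac Jb\ge\mathbb E\Big[W_a\ln\frac1{p_a}\Big],\qquad\frac H{b\ln2}=\mathbb E\,h_2(p_a).\tag{6.1}$$
The second is the chain rule for entropy.

*Proof of (b).* Let $x=\mathbb E\min(p_a,1-p_a)$. We have $W_a\ge\mathbb 1\{a\in Y\}$, and $p\log_2(1/p)\ge\min(p,1-p)$ by concavity. Hence $J/(b\ln2)\ge x$. Jensen's inequality gives $\varrho\le H/(b\ln2)\le h_2(x)$. So $H/J\le h_2(x)/x$ with $x\ge h_2^{-1}(\varrho)$. The claim follows because $h_2(x)/x$ is decreasing. ∎

*Proof of (c).* The Bernoulli plan has rate $1$ and gap $1/\ln2$, so $\Gamma(\varrho)\ge1/\ln2$.

Conversely, take any sequence of plans whose rates tend to $1$. By (6.1), $p_a\to1/2$ in probability. The same then holds for $\mathbb E[p_a\mid a]=\Pr(W_a>0\mid a)$. Given $a$, the variable $W_a$ is Poisson, so $W_a$ converges in law to $\mathrm{Poi}(\ln2)$. Fatou's lemma and (6.1) give $\liminf J/b\ge\ln^22$. Since $H\le b\ln2$, we conclude that $\limsup H/J\le1/\ln2$. ∎

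## 7 Recovery

### 7.1 Statistical Threshold and Algorithm: Proof of Theorem 3.2(a) and (b)

*Proof of (a).* By Fano's inequality, approximate recovery implies $\mathrm H(u\mid X,\mathbf Y)=o(k\ln(n/k))$. Since $\mathrm I(u;\mathbf Y\mid X)\le TH$, it is impossible when $c<b/H$.

Now let $c>b/H$, so that $\ell H\ge(1+\kappa)\ln(n/k)$ for a constant $\kappa>0$. The decoder outputs any $k$-set consistent with $\mathbf Y$.

Number the infected columns $\xi_1,\dots,\xi_k$. The quantities
$$\mathrm I(Y_1;\xi_i\mid\xi_{<i})=\mathrm I(\xi_i;Y_1,\xi_{<i})$$
are nondecreasing in $i$ by exchangeability, and they sum to $H$. Hence $\mathrm H(Y_1\mid\xi_1,\dots,\xi_{k-j})\ge jH/k$.

So for $|u\setminus u_0|=j$, the variable $-\ln P(\mathbf Y\mid X_{u_0})$ is a sum of $T$ i.i.d. nonnegative terms, each with mean at least $jH/k$ and second moment at most $2^b$. Fix $\eta>0$. By the lower-tail bound for sums of nonnegative variables,
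$$P(\mathbf Y\mid X_{u_0})\le e^{-j\ell H+\eta T}\tag{7.1}$$
except with probability $\exp(-\eta^2T/2^{b+1})$. As $T=\omega(k)$, with high probability (7.1) holds for all $2^k$ subsets $u_0$.

Given the infected columns, a $k$-set $u'$ with $u'\cap u=u_0$ is consistent with probability $P(\mathbf Y\mid X_{u_0})$. There are at most $e^{O(k)}(n/k)^j$ sets $u'$ with $|u\setminus u'|=j$. On the event (7.1), the expected number of consistent sets with $j\ge\varepsilon k$ is at most
$$\sum_{j\ge\varepsilon k}e^{O(k)+\eta T}(n/k)^{-\kappa j}.$$
For each fixed $\varepsilon>0$ this is $o(1)$ when $\eta$ is small enough. ∎

*Proof of (b).* Output the individuals whose columns are typical. By Lemma 4.1(b), this misses $o(k)$ infected individuals in expectation.

A healthy column is independent of $\mathbf Y$, and there are $\tilde O(1)$ typical profiles. By Lemma 4.1(a) and (c), it is typical with probability at most $\tilde O(e^{-\ell(J-O(\varepsilon))})+n^{-\omega(1)}$. If $c>b/J$ and $\varepsilon$ is small, this is $o(k/n)$. Markov's inequality gives approximate recovery. The same estimates show that $f=\mathbb 1\{X_1\text{ is typical}\}$ has correlation $1-o(1)$. ∎

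### 7.2 Low-Degree Lower Bound: Proof of Theorem 3.2(c)

The main step is to show that a low-degree function cannot take advantage of the removal of one infected column. We undo the removal by switching tokens one at a time. Each switch changes a single other column, whose law is spread out enough to be masked by the healthy columns. The resulting error has the same form as the original quantity, with the degree lowered by one.

Fix $c<b/J$. Choose $\varepsilon$ and then $\delta>0$ small enough that the probabilities in Lemma 4.1(c) satisfy
$$\mu(\text{profile}=d)^{-1}\le(n/k)\,n^{-3\delta}.\tag{7.2}$$
Put $D=\lfloor n^{\min(\delta,\theta)/6}\rfloor$ and $\Lambda=\lceil2r\ell\rceil$. A typical column has at most $\Lambda$ tokens.

#### 7.2.1 Side Information

Let $\xi_1,\dots,\xi_k$ be the infected columns. We condition on the following information $\mathcal I$:

1. the outcomes $\mathbf Y$, and the number of tokens of $\Pi$ of each type in each block;
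2. the profile of every $\xi_j$;
3. every atypical $\xi_j$, and the restriction of $\Pi$ to each block that such a column touches.

The blocks in item 3 are *open*, and the others are *closed*. Call $\mathcal I$ *good* if the instance is regular, $\xi_1$ is typical, and at most $kn^{-\beta/3}$ blocks are open. By Lemma 4.1(b) and Cauchy–Schwarz, the atypical columns hold $\tilde O(kn^{-\beta/2})$ tokens in expectation. So $\mathcal I$ is good with probability $1-o(1)$. Fix a good $\mathcal I$ until Section 7.2.5.

Given item 1, the blocks of $\Pi$ are independent. The likelihood of item 2 depends on $\Pi$ only through its type totals, which item 1 fixes. Given both items, the likelihood of item 3 depends only on the open blocks. Hence the typical columns have the following conditional law.

- Their tokens form a *pool* that is independent across blocks and deterministic in open blocks. Each block has a deterministic number of tokens of each type.
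- Given the pool, its tokens are dealt uniformly at random subject to the known profiles.

Within a closed block, rounds with the same outcome are exchangeable. By regularity, a token $(t,v)$ of type $\tau=(y,v)$ in a closed block therefore has expected multiplicity
$$(1+o(1))\,w_\tau/p(y).\tag{7.3}$$

#### 7.2.2 Perturbed Instances

A *state* is a triple $\mathsf s=(A,\mathcal B,F)$. Here $A\subseteq[k]$ is a set of typical individuals, regarded as removed; $\mathcal B$ is a set of *frozen* blocks; and $F$ is a fixed multiset of tokens in those blocks.

The pool of $\mathsf s$ equals $F$ on $\mathcal B$ and has the law described above on the other blocks. We require its type totals to match the total profile of the typical individuals outside $A$. Deal the pool uniformly to those individuals, subject to their profiles, and append the atypical columns. Call the resulting list $\xi^{\mathsf s}$.

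Types always refer to the fixed $\mathbf Y$, although $\xi^{\mathsf s}$ need not produce these outcomes. The empty state $\varnothing$ gives the true conditional law of the infected columns.

A state has *level at most $q$* if $|A|\le q$ and $|\mathcal B|\le q^2\Lambda$. The requirement on totals forces $F$ to have no more tokens than $\Pi$ has in $\mathcal B$. So $|F|=\tilde O(q^2)$.

We use two operations on states.

**Freezing.** Conditioning on the pool in further blocks expresses a state as a mixture of states with the same $A$ and with those blocks frozen.

**Removal.** Let $j\notin A$ be a typical individual, either fixed in advance or defined as the holder of a specified copy of a token in $F$. Condition on $j$, on its column $x$, and on the pool in the blocks that $x$ touches. Given the pool, the probability of $(j,x)$ depends only on those blocks. So the remaining columns have the law of $\xi^{\mathsf s'}$ for a state $\mathsf s'$ with removed set $A\cup\{j\}$ and at most $\Lambda$ additional frozen blocks.

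For a random column $x$ with law $\pi$, put $\chi(x)=\sum_{x'}\pi(x')^2/\mu(x')$.

**Lemma 7.1.** *In any state of level at most $D+1$, the following hold.*

- *(a) The column $x$ of a fixed typical individual outside $A$ has $\chi(x)\le(n/k)n^{-\delta}$.*
- *(b) Let $x$ be the column holding a specified copy of a token $o\in F$. Then $\chi(x-o+o')\le n^{1-\delta}$ for every fixed token $o'$, including $o'=o$.*

*Proof.* Consider either the column in (a), or the column $x-o$ in (b) given the identity of its holder. In both cases it is formed by drawing $d_\tau$ tokens of each type without replacement from the pool, for a profile $d$ that satisfies (7.2).

Under $\mu$, given the profile, the tokens of type $(y,v)$ lie in independent uniform rounds among the $T_y$ rounds with outcome $y$. By data processing, recording the order of the draws can only increase $\chi$. Hence
$$\chi\le\mu(\text{profile}=d)^{-1}\cdot p_{\rm coll}\prod_{\tau=(y,v)}T_y^{d_\tau},\tag{7.4}$$
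where $p_{\rm coll}$ is the probability that two independent copies of the experiment give the same ordered draws.

Let $Q,Q'$ be the pools in these two copies, and let $m_\tau$ be the number of pool tokens of type $\tau$. Only types with $w_\tau>0$ occur. Open and frozen blocks account for $o(T)$ tokens, so $m_\tau=(1+o(1))Tw_\tau$. Given the pools, the collision probability is at most
$$\prod_\tau\Big(\frac{K_\tau}{(m_\tau-\Lambda)^2}\Big)^{d_\tau},\qquad K_{(y,v)}=\sum_{t:\,Y_t=y}Q(t,v)Q'(t,v).$$

Frozen blocks contribute at most $|F|^2=\tilde O(D^4)=o(T)$ to $K_\tau$. The remaining open blocks contribute $\tilde O(kn^{-\beta/3})=o(T)$. All other blocks contribute independent terms of size $O(\ln^4n)$, with total mean at most $(1+o(1))Tw_\tau^2/p(y)$ by (7.3). By Hoeffding's inequality, except with probability $e^{-\sqrt k}$,
$$K_\tau\le(1+o(1))\,m_\tau^2/T_y\quad\text{for all }\tau=(y,v).$$
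It follows that
$$p_{\rm coll}\prod_\tau T_y^{d_\tau}\le(1+o(1))^\Lambda+e^{-\sqrt k}\,T^\Lambda=n^{o(1)}.$$
With (7.2) and (7.4), this gives $\chi\le(n/k)n^{-2\delta}$ and proves (a).

For (b), any column $x'$ with fewer than $\Lambda$ tokens satisfies $\mu(x'+o')\ge\mu(x')\min_v\lambda_v/(k\Lambda)$. Adding $o'$ thus multiplies $\chi$ by at most $O(k\ln n)$. Finally, $\chi$ is convex in the law, so we may average over the holder. ∎

#### 7.2.3 Masking by Healthy Columns

Let $g$ be a symmetric function of $n'\ge k+n/2$ columns. For a list $\xi$ of columns, let $g[\xi]$ be the expectation of $g$ when $\xi$ is padded to length $n'$ with independent samples from $\mu$. Define
$$\langle g\rangle_{\mathsf s}=\mathbb E\,g[\xi^{\mathsf s}],\qquad\|g\|^2=\langle g^2\rangle_\varnothing,\qquad\nabla_xg=g(x,\cdot)-\sum_{x'}\mu(x')\,g(x',\cdot).$$
Then $\nabla_xg$ is a symmetric function of $n'-1$ columns, and
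$$g[\xi,x]=g[\xi]+(\nabla_xg)[\xi].\tag{7.5}$$
The operator $\nabla_x$ lowers the degree by at least one, since summands that ignore the first argument cancel.

**Lemma 7.2.** *If $\deg g\le D$ and $\chi(x)\le n^{1-\delta}$, then $\mathbb E_x\|\nabla_xg\|\le\kappa\|g\|$, where $\kappa=\sqrt{2Dn^{-\delta}}$.*

*Proof.* Fix the $k$ columns of $\xi^\varnothing$. Then $g$ is a function of $n'-k$ independent columns with Efron–Stein degree at most $D$. Its influences therefore sum to at most $D$ times its second moment [O'D14, Chapter 8], and by symmetry they are all equal. Averaging over $\xi^\varnothing$ gives
$$\sum_{x'}\mu(x')\|\nabla_{x'}g\|^2\le\frac{D}{n'-k}\|g\|^2\le\frac{2D}n\|g\|^2.$$
Now apply Cauchy–Schwarz. ∎

#### 7.2.4 The Induction

**Lemma 7.3.** *For large $n$ and all $1\le q\le D+1$, the following holds. If $\mathsf s$ has level at most $q$, and $g$ is a symmetric function of $n-q$ columns with degree at most $D+1-q$, then $|\langle g\rangle_{\mathsf s}|\le2\|g\|$.*

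*Proof.* We use downward induction on $q$. For $q=D+1$ the function is constant. Let $q\le D$ and $\mathsf s=(A,\mathcal B,F)$.

Suppose a removal from a state $\mathsf s_1$ yields the column $x$ and the state $\mathsf s'$. By (7.5),
$$\langle g\rangle_{\mathsf s_1}=\mathbb E\big[\langle g\rangle_{\mathsf s'}+\langle\nabla_xg\rangle_{\mathsf s'}\big].\tag{7.6}$$
If $\mathsf s'$ has level at most $q+1$, the induction hypothesis bounds the last term in absolute value by $2\|\nabla_xg\|$. By Lemmas 7.1 and 7.2, the expectation of this bound is at most $2\kappa\|g\|$.

*Step 1: matching the removed sets.* Start from $\varnothing$ and remove the members of $A$ one at a time. This gives a random state $\mathsf s^*=(A,\mathcal B^*,F^*)$ with $|\mathcal B^*|\le q\Lambda$. By (7.6),
$$\big|\langle g\rangle_\varnothing-\mathbb E\langle g\rangle_{\mathsf s^*}\big|\le2q\kappa\|g\|.$$

*Step 2: matching the pools.* Fix $\mathsf s^*$. By freezing, both $\mathsf s$ and $\mathsf s^*$ are mixtures of states of the form $(A,\mathcal B\cup\mathcal B^*,\cdot\,)$. Any two such states have the same number of frozen tokens of each type. They are therefore joined by $\tilde O(q^2)$ switches, each replacing one frozen token $o$ by a token $o'$ of the same type.

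Let $\mathsf s_1$ and $\mathsf s_2$ differ by one switch. Couple their deals so that $o'$ goes to the holder of $o$ and everything else agrees. Remove that holder, obtaining $x$ and $\mathsf s'$. By (7.5),
$$\langle g\rangle_{\mathsf s_1}-\langle g\rangle_{\mathsf s_2}=\mathbb E\big[\langle\nabla_xg\rangle_{\mathsf s'}-\langle\nabla_{x-o+o'}\,g\rangle_{\mathsf s'}\big].$$
The state $\mathsf s'$ has at most $q+1$ removed individuals and at most $(q^2+q+1)\Lambda$ frozen blocks, so its level is at most $q+1$. The induction hypothesis and Lemmas 7.1(b) and 7.2 bound the difference by $4\kappa\|g\|$. Hence
$$|\langle g\rangle_{\mathsf s}-\langle g\rangle_{\mathsf s^*}|\le\tilde O(q^2)\,\kappa\|g\|.$$

Since $|\langle g\rangle_\varnothing|\le\|g\|$, the two steps give
$$|\langle g\rangle_{\mathsf s}|\le\big(1+\tilde O(D^{5/2}n^{-\delta/2})\big)\|g\|.$$
The implied constants do not depend on $q$, and $D\le n^{\delta/6}$. So the factor is at most $2$ for large $n$. ∎

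#### 7.2.5 Completing the Proof

Let $f$ have degree at most $D$. Averaging it over permutations of $X_2,\dots,X_n$ preserves $\mathbb E[f\sigma_1]$ and does not increase $\mathbb E[f^2]$. So we may assume that $f_x=f(x,\cdot\,,\mathbf Y)$ is symmetric. Conditioning on $\sigma_1=1$ and on $\sigma_1=0$ gives, respectively,
$$\mathbb E[f\sigma_1]=\frac kn\,\mathbb E\,f_{\xi_1}[\xi_2,\dots,\xi_k],\qquad\mathbb E[f^2]\ge\frac12\,\mathbb E_{\mathcal I}\sum_x\mu(x)\|f_x\|^2.\tag{7.7}$$

For good $\mathcal I$, removing individual $1$ from $\varnothing$ leaves a state of level at most $1$. Lemma 7.3, Cauchy–Schwarz and Lemma 7.1(a) give
$$\big|\mathbb E\big[f_{\xi_1}[\xi_2,\dots,\xi_k]\mid\mathcal I\big]\big|\le2\,\mathbb E\big[\|f_{\xi_1}\|\mid\mathcal I\big]\le2\Big(\frac nk\,n^{-\delta}\sum_x\mu(x)\|f_x\|^2\Big)^{1/2}.$$
By (7.7) and Jensen's inequality, the good values of $\mathcal I$ contribute at most $3n^{-\delta/2}\sqrt{(k/n)\mathbb E[f^2]}$ to $\mathbb E[f\sigma_1]$. By Cauchy–Schwarz, the other values contribute at most
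$$\frac kn\sqrt{\Pr(\mathcal I\text{ is not good})\,\mathbb E[f^2\mid\sigma_1=1]}=o\Big(\sqrt{(k/n)\mathbb E[f^2]}\Big).$$
Thus $\mathrm{Corr}_{\le D}=o(1)$. ∎

## 8 Detection: Proof of Theorem 3.3

### 8.1 Upper Bound

Let $c>b/H$ and let $\eta>0$ be small. Declare "planted" if $P(\mathbf Y)\le e^{-T(H-\eta)}$ and some $k$-set is consistent with $\mathbf Y$. Under $\mathbb P$ this happens with high probability, by the law of large numbers. Under $\mathbb Q$ it has probability at most $\binom nke^{-T(H-\eta)}=o(1)$. ∎

### 8.2 Low-Degree Lower Bound

Write $cJ/b=1-3\delta$ with $\delta>0$, and let $D=o(k)$. For $u_0\subseteq u$ put $L_{u_0}=P(\mathbf Y\mid X_{u_0})/P(\mathbf Y)$. Let $\mathcal A_u$ be the event that
$$L_{u_0}\le n^{(1-\delta)|u_0|}\quad\text{for all }u_0\subseteq u\text{ with }1\le|u_0|\le D.$$

**The event is likely.** Let $|u_0|=j\le D$, put $\alpha=j/k=o(1)$, and fix a small $\gamma>0$. Independence of the rounds gives $\mathbb E_{\mathbb P}L_{u_0}^\gamma=\psi^T$, where
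$$\psi=\mathbb E\sum_y\Pr(Y_1=y\mid X_{u_0})^{1+\gamma}p(y)^{-\gamma}.$$
Split according to the tokens that $u_0$ holds in round $1$.

- It holds none with probability $1-r\alpha+O(\alpha^2)$. The conditional law is then $p(y)(1+O(\alpha))$. The first-order terms cancel, so the sum is $1+O(\alpha^2)$.
- It holds a single token, with label $v$, with probability $\lambda_v\alpha+O(\alpha^2)$. The conditional law then tends to $w_{(y,v)}/\lambda_v$, by (4.1).
- It holds more than one with probability $O(\alpha^2)$, and the sum is always bounded.

Therefore
$$\psi=1+\alpha\Big(\sum_\tau w_\tau(w_\tau/w^0_\tau)^\gamma-r+o(1)\Big)=1+\alpha\big(\gamma J+O(\gamma^2)+o(1)\big).$$
Since $\ell\le(c/b+o(1))\ln n$, we can choose $\gamma$ independently of $\theta$ so that $\psi^T\le n^{\gamma(1-2\delta)j}$. Markov's inequality and a union bound give
$$\mathbb P(\mathcal A_u^c)\le\sum_{j\ge1}(kn^{-\gamma\delta})^j,$$
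which is $o(1)$ for $\theta<\gamma\delta$.

**The truncated likelihood ratio.** Put $L=\mathbb E_u[L_u\mathbb 1_{\mathcal A_u}]$. Take its Efron–Stein decomposition in the columns under $\mathbb Q$, with $\mathbf Y$ held fixed. Consider the component on a set $u_0$ of size $j\in[1,D]$. Only sets $u\supseteq u_0$ contribute to it, and these have total probability at most $(k/n)^j$. For each of them,
$$0\le\mathbb E_{\mathbb Q}[L_u\mathbb 1_{\mathcal A_u}\mid X_{u_0},\mathbf Y]\le L_{u_0}\mathbb 1\{L_{u_0}\le n^{(1-\delta)j}\}.$$
As $\mathbb E_{\mathbb Q}L_{u_0}=1$, the right side has squared norm at most $n^{(1-\delta)j}$. So the components of sizes $1,\dots,D$ have total squared norm at most
$$\sum_{j\ge1}n^j(k/n)^{2j}n^{(1-\delta)j}=\sum_{j\ge1}(k^2n^{-\delta})^j,$$
which is $o(1)$ for $\theta<\delta/2$. The empty component is $\mathbb P(\mathcal A_u\mid\mathbf Y)$, which tends to $1$ in $L^2(\mathbb Q)$.

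Let $\theta<\theta_0:=\min(\gamma\delta,\delta/2)$, and suppose that $f$ has degree at most $D$ and weakly separates $\mathbb P$ and $\mathbb Q$. Normalize it so that $\mathbb E_{\mathbb Q}f=0$ and $\mathbb E_{\mathbb P}f=1$. Both second moments are then $O(1)$. The bounds above give $\mathbb E_{\mathbb P}[f\mathbb 1_{\mathcal A_u}]=\mathbb E_{\mathbb Q}[fL]=o(1)$. Cauchy–Schwarz gives $\mathbb E_{\mathbb P}[f\mathbb 1_{\mathcal A_u^c}]=o(1)$. Together these contradict $\mathbb E_{\mathbb P}f=1$. ∎
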